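# The Price of the Weight in Heuristic Column Selection: A Tight Factor of 1+1/γ on Orthonormal Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the weighted search of Wan and Schweitzer, which selects $k$ of the $n$ columns of a dictionary to approximate a target matrix. It has a weight $\gamma$, and its known error bound deteriorates as $\gamma$ grows. We show that on orthonormal dictionaries the worst-case ratio between its error and the optimal error is exactly $1+1/\gamma$, which improves as $\gamma$ grows. The upper bound extends, with a small loss, to sufficiently incoherent dictionaries. For the identity dictionary, $k=n-1$, and weights $\gamma\ge1$, we determine which error curves are possible: up to the boundary case, the only restriction is that a certain area is at most one. In the same setting the error can oscillate exponentially often, and deciding whether a good weight exists is NP-hard. For general dictionaries we give an error bound in terms of sparse eigenvalues, and an example in which the weighted search is exponentially slower than the optimal search.

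## 1 Introduction

Let $Y$ be an $m\times N$ target matrix and let $X=(x_1\dots x_n)$ be an $m\times n$ dictionary. For a set $S$ of column indices define

$$u(S)=\min_A\|Y-X_SA\|_F^2 .$$

The task is to minimize $u(S)$ over sets of size $k$. We denote the minimum by $e^*$.

Wan and Schweitzer (2021) solve this problem by best-first search with the heuristic $l+\gamma u$, where $l$ is a lower bound computed from eigenvalues. The choice $\gamma=0$ is their *optimal variant*, and the heuristic $u$ alone gives their *greedy variant*. For $0<\gamma<\infty$ one obtains the *weighted variant*, whose error we denote by $e_\gamma$. Their Theorem 3 states that $e_\gamma\le e^*+\gamma\|Y\|_F^2$, and their Theorem 6 implies the sharper inequality

$$e_\gamma-e^*\le\frac{\gamma}{1+\gamma}\left(\|Y\|_F^2-e^*\right).\tag{1}$$

Their tables use $\gamma=1,2,5,10$. In their experiments the error rises from the optimal value to the greedy value as $\gamma$ grows, while the running time falls. We ask how far (1) can be improved, and how much of this experimental picture can be proved.

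The heuristics originate in work on the case $X=Y$ (Arai, Maung, and Schweitzer 2015; Arai et al. 2016; He et al. 2019). The classical weighted $A^*$ algorithm with weight $1+\gamma$ loses a factor of at most $1+\gamma$ (Pohl 1970; Pearl 1984), and on general graphs a larger weight can slow it down (Wilt and Ruml 2012). Examples on general graphs do not settle our questions, because here all the heuristic values must come from a single pair of matrices.

Greedy selection is better understood. Relative error bounds are known for incoherent dictionaries (Tropp 2004; Tropp, Gilbert, and Strauss 2006), as are bounds in terms of sparse eigenvalues (Das and Kempe 2011; Altschuler et al. 2016). These analyses do not cover the weighted variant, which may pass over the best column and may backtrack. We know of no earlier tight analysis of it.

### 1.1 The main contributions

- The exact worst-case ratio $e_\gamma/e^*$ on orthonormal dictionaries. It is $1+1/\gamma$, although both the optimal and the greedy variants are exact there.
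- Upper bounds for sufficiently incoherent dictionaries, and for dictionaries with positive sparse eigenvalues. Unlike (1), they remain informative as $\gamma\to\infty$.
- A characterization of the error curves for $X=I$, $k=n-1$ and $\gamma\ge1$, up to its boundary case, and a construction in which the curve follows any given Boolean circuit.
- An instance on which the optimal variant expands $k$ nodes and the weighted variant expands at least $\binom{n-1}{k-2}$.

Our lower bounds on the error use $X=I$, so no incoherence or conditioning assumption removes them.

## 2 The algorithm

We recall the search procedure. A *node* is a set of at most $k$ indices, and a *goal* is a node of size $k$. A *child* of a node is obtained by adding one index.

The fringe initially contains the empty set. Each iteration *picks* and removes a fringe node of smallest heuristic value $f$, preferring a larger node in case of a tie. A picked goal is returned. Any other picked node is *expanded*: those of its children that were not generated earlier enter the fringe. Our results hold however the remaining ties are broken.

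A *best child* of a node is a child of smallest $f$.

**Lemma 1** *Suppose the nodes picked so far, in order, form a chain ending at a non-goal node $S$. If some child of $S$ has value at most $f(S)$, then the next node picked is a best child of $S$.*

**Proof:** Before $S$ is expanded, all generated nodes have size at most $|S|$, and all fringe nodes have value at least $f(S)$. Thus all the children are new, and a best child wins against every older node. ■

## 3 The heuristic functions

Let $Y_S$ be the residual of $Y$ after projection on the span of $X_S$. Let $\lambda_1(S)\ge\lambda_2(S)\ge\cdots$ be the eigenvalues of $Y_S^TY_S$, extended by zeros. Their sum is $u(S)$. Define

$$h(S)=\sum_{i=1}^{k-|S|}\lambda_i(S),\qquad l=u-h,\qquad f=l+\gamma u=(1+\gamma)u-h .$$

The function $u$ does not increase when columns are added. By Lemma 1 of (Wan and Schweitzer 2021), $0\le l(S)\le u(S')$ for every goal $S'\supseteq S$, and $l=u$ at goals.

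Throughout, $O$ is an optimal goal, and

$$\kappa=1+1/\gamma,\qquad \Delta_j(S)=u(S)-u(S\cup\{j\}).$$

We call $\Delta_j(S)$ the *gain* of $j$.

**Lemma 2** *Let $r=k-|S|\ge1$, $\theta=\lambda_r(S)$, and $i,j\notin S$. Then:*

**a.** $\theta-(1+\gamma)\Delta_j(S)\le f(S\cup\{j\})-f(S)\le\theta-\gamma\Delta_j(S)$.

**b.** $h(S\cup\{j\})\ge\lambda_2(S)+\dots+\lambda_r(S)$.

**c.** *If $\Delta_j(S)>\kappa\Delta_i(S)$ then $f(S\cup\{j\})<f(S\cup\{i\})$.*

**Proof:** Adding $j$ subtracts from $Y_S^TY_S$ a matrix $zz^T$ of trace $\Delta_j(S)$. No eigenvalue increases, and the total decrease is $\Delta_j(S)$. The sum of the top $r-1$ eigenvalues therefore decreases by an amount in $[0,\Delta_j(S)]$. Hence $h(S)-h(S\cup\{j\})\in[\theta,\theta+\Delta_j(S)]$, which gives **a**.

Part **b** follows from the interlacing inequality $\lambda_s(S\cup\{j\})\ge\lambda_{s+1}(S)$ (Golub and Van Loan 2013). Part **c** follows from **a**. ■

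### 3.1 Bounds on the weighted variant

**Theorem 1 (the relative bound)** *Suppose the columns of $X$ have unit norm, and the Gram matrix of any set of at most $2k$ columns has its eigenvalues in $[1-\delta,1+\delta]$. If $\nu=\delta k\sqrt\kappa\le1/20$ then, for an absolute constant $C$,*

$$e_\gamma\le(1+C\nu)(1+1/\gamma)\,e^* .$$

*If the columns are orthonormal then $e_\gamma\le(1+1/\gamma)e^*$, and*

$$e_\gamma-e^*\le\min\left\{\frac{\gamma}{1+\gamma+\gamma^2},\ \frac1{1+2\gamma}\right\}\|Y\|_F^2 .\tag{2}$$

The eigenvalue hypothesis allows overcomplete dictionaries. It holds whenever the inner products between distinct columns are at most $\delta/(2k)$ in absolute value.

**Theorem 2 (general dictionaries)** *Suppose the columns of $X$ have unit norm, and the Gram matrix of any set of at most $2k$ columns has smallest eigenvalue at least $\sigma>0$. Then*

$$e_\gamma-e^*\le\exp\left(-\frac{\sigma\gamma}{1+\gamma}\right)\left(\|Y\|_F^2-e^*\right).$$

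**Theorem 3 (the tight example)** *For every $\gamma>0$ and $\varepsilon>0$ there are $k$ and $Y$ such that, with $X=I$, we have $e^*>0$,*

$$e_\gamma\ge(1+1/\gamma-\varepsilon)\,e^*,\qquad\text{and}\qquad e_\gamma-e^*\ge\left(\frac{\gamma}{1+2\gamma+2\gamma^2}-\varepsilon\right)\|Y\|_F^2 .$$

*For $\gamma\ge1$ the first inequality is achieved with $k=2$ and a $3\times2$ target.*

Thus the factor $1+1/\gamma$ is exact. The additive bounds agree within a factor of $5/3$, and their ratio tends to 1 both as $\gamma\to0$ and as $\gamma\to\infty$. In particular, the term $\gamma\|Y\|_F^2$ of Wan and Schweitzer cannot be multiplied by a constant smaller than 1, even for $X=I$.

The next two theorems describe how the error depends on $\gamma$ for one fixed instance.

**Theorem 4 (the area law)** *Let $1\le\gamma_1<\dots<\gamma_p$ and $\rho_1,\dots,\rho_p\ge1$. Let $\mathcal A$ be the area of the union of the rectangles $[0,\gamma_i]\times[1,\rho_i]$. Consider instances with $X=I$, $k=n-1$ and $e^*>0$.*

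**a.** *If such an instance has $e_{\gamma_i}=\rho_ie^*$ for all $i$, then $\mathcal A\le1$.*

**b.** *If $\mathcal A<1$, then such an instance with $e_{\gamma_i}=\rho_ie^*$ for all $i$ exists, with $n=2p+1$.*

**Theorem 5 (oscillation)** *Fix rationals $1\le\gamma_-<\gamma_+$ and $1<\rho<1+1/\gamma_+$. Let $\Phi$ be a NAND circuit with $q$ inputs and $Q$ nodes, counting the inputs. One can construct in polynomial time a rational target with $n=4Q$ rows that has the following property for $X=I$ and $k=n-1$.*

*For $\gamma\in[\gamma_-,\gamma_+]$ put $x=2^q(\gamma-\gamma_-)/(\gamma_+-\gamma_-)$. Then there is a $q$-bit integer $t$ with $t-\frac14\le x\le t+\frac54$ such that*

$$e_\gamma=e^*\ \text{ if }\Phi(t)=1,\qquad e_\gamma\ge\rho e^*>0\ \text{ if }\Phi(t)=0 .$$

When $x$ is an integer plus $\frac12$, that integer is the only possible $t$. So some weight in the interval gives the optimum if and only if $\Phi$ is satisfiable, and this is NP-hard to decide. Taking $\Phi$ to be the last input bit gives $2^{n/4}$ weights at which the error alternates between $e^*$ and at least $\rho e^*$.

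**Theorem 6 (running time)** *For every $\Gamma\ge1$ and $2\le k<n$ there is an instance on which the optimal variant expands $k$ nodes, while the weighted variant expands at least $\binom{n-1}{k-2}$ nodes for every $\gamma\in[1/\Gamma,\Gamma]$.*

Theorems 1 and 2 are proved in Section 4, and the others in Section 5.

## 4 Correctness of the upper bounds

The main tool is an exchange argument that remains valid when the search backtracks. The *output chain* $\emptyset=S_0\subset\dots\subset S_k$ ends at the returned goal, and each $S_t$ in it was generated by the expansion of $S_{t-1}$.

**Lemma 3** *Let $i$ be the index added at step $s$ of the output chain, and let $j\notin S_k$. Then there is a non-goal node $P\supseteq S_{s-1}$, containing neither $i$ nor $j$, with $\Delta_j(P)\le\kappa\Delta_i(P)$.*

**Proof:** Suppose the inequality fails for $P=S_t\setminus\{i\}$ for all $t\ge s$. Put $S'_t=(S_t\setminus\{i\})\cup\{j\}$. By Lemma 2c, $f(S'_t)<f(S_t)$.

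We show by induction that $S_t'$ is picked before $S_t$. A parent of $S_t'$ is expanded before $S_t$ is picked. For $t=s$ this parent is $S_{s-1}$, and for $t>s$ it is $S'_{t-1}$. So $S'_t$ is generated before $S_t$ is picked, and it has the smaller value.

For $t=k$ this says that the search stops before picking $S_k$, a contradiction. ■

The next lemma is the multi-target form of an inequality of Das and Kempe (2011).

**Lemma 4** *Under the hypothesis of Theorem 2, for every non-goal node $S$ some $j\in O\setminus S$ has $\Delta_j(S)\ge\sigma(u(S)-e^*)/k$.*

**Proof:** Let $\tilde x_j$ be the residual of $x_j$ with respect to $X_S$. Then $\Delta_j(S)=\|Y^T\tilde x_j\|^2/\|\tilde x_j\|^2\ge\|Y^T\tilde x_j\|^2$. The Gram matrix of the $\tilde x_j$, $j\in O\setminus S$, is a Schur complement of the Gram matrix of $X_{S\cup O}$, so its eigenvalues are at least $\sigma$. Therefore

$$u(S)-e^*\le u(S)-u(S\cup O)\le\frac1\sigma\sum_{j\in O\setminus S}\|Y^T\tilde x_j\|^2 .\qquad■$$

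### 4.1 Proof of Theorem 1

**Orthonormal columns.** Here the gain $b_j=\|Y^Tx_j\|^2$ does not depend on the node. Match the indices $j\in O\setminus S_k$ with the indices $i\in S_k\setminus O$. By Lemma 3, each pair satisfies

$$b_j-b_i\le b_i/\gamma\qquad\text{and}\qquad b_j-b_i\le b_j/(1+\gamma).$$

These differences add up to $e_\gamma-e^*$. The $b_i$ add up to at most $e^*$, and the $b_j$ to at most $\|Y\|_F^2-e^*$. Hence

$$\gamma(e_\gamma-e^*)\le e^*,\qquad(1+\gamma)(e_\gamma-e^*)\le\|Y\|_F^2-e^* .$$

The first inequality is the relative bound. Substituting it into the right-hand sides of the second inequality and of (1) gives (2).

**The general case.** Write $Y=X_OA+R$, where $X_O^TR=0$ and $\|R\|_F^2=e^*$. For $j\in O$ let $a_j$ be the norm of row $j$ of $A$. For $j\notin O$ let $a_j=\|R^Tx_j\|$.

*Step 1: gains are nearly constant.* We claim that for every non-goal $S$ and $j\notin S$,

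$$\left|\sqrt{\Delta_j(S)}-a_j\right|\le6\delta\sqrt{u(S)} .\tag{3}$$

Put $u=u(S)\ge e^*$. Let $\tilde X$ consist of the residual columns $\tilde x_i$ for $i\in(O\cup\{j\})\setminus S$. Let $A'$ consist of the corresponding rows of $A$, with a zero row for $j$ if $j\notin O$. As a Schur complement, $\tilde X^T\tilde X$ has its eigenvalues in $[1-\delta,1+\delta]$. Also $\|\tilde XA'\|_F\le\sqrt u+\sqrt{e^*}$, so $\|A'\|_F\le3\sqrt u$.

Now $\tilde x_j^TY=\tilde x_j^T\tilde XA'+\tilde x_j^TR$. The first term is within $3\delta\sqrt u$ of row $j$ of $A'$. Since $\|x_j-\tilde x_j\|\le\delta/\sqrt{1-\delta}$, the second is within $2\delta\sqrt u$ of $x_j^TR$. So $\|Y^T\tilde x_j\|$ is within $5\delta\sqrt u$ of $a_j$.

Finally, $\|Y^T\tilde x_j\|=\|\tilde x_j\|\sqrt{\Delta_j(S)}$, where $1-\delta\le\|\tilde x_j\|\le1$ and $\Delta_j(S)\le u$. This proves (3).

Since $72\delta^2\le1/(4k)$, it follows that

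$$\Delta_j(S)\le2e^*+\frac{u(S)}{4k}\qquad\text{for }j\notin O.\tag{4}$$

*Step 2: mistakes occur only when the error is small.* This step follows the pattern of the greedy analysis in (Tropp 2004). Put $U=10k\kappa e^*$, and let $S\subset O$ have $u=u(S)>U$. By Lemma 4 with $\sigma=1/2$, some child of $S$ contained in $O$ has value at most

$$e^*+\gamma u-\gamma\,\frac{u-e^*}{2k}<\gamma\left(u-2e^*-\frac u{4k}\right).$$

The right-hand side is at most $f(S)$. By (4) it is also at most the value of any child not contained in $O$. By Lemma 1, the search therefore picks only subsets of $O$ until it picks some $S^\circ\subseteq O$ with $u(S^\circ)\le U$.

We may assume that the output is not $O$. After $S^\circ$ is expanded, the fringe always contains a node between $S^\circ$ and $O$, and its value is at most $e^*+\gamma U$. So every node picked later has $u\le U+e^*/\gamma\le11k\kappa e^*$.

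This applies to the first node of the output chain that is not contained in $O$. Let $P_0$ be its predecessor in the chain. By (4), $u(P_0)\le11k\kappa e^*+2e^*+u(P_0)/4$, and hence $u(P_0)\le18k\kappa e^*$.

*Step 3: the exchange.* Let $J=O\setminus S_k$ and $W=S_k\setminus O$. For $j\in J$ and $i\in W$, the node $P$ of Lemma 3 contains $P_0$. By (3),

$$a_j\le\sqrt\kappa\left(a_i+12\delta\sqrt{u(P_0)}\right)\le\sqrt\kappa\left(a_i+51\nu\sqrt{e^*/k}\right).$$

Put $s_J=\sum_{j\in J}a_j^2$ and $s_W=\sum_{i\in W}a_i^2\le(1+\delta)e^*$. Matching $J$ with $W$ gives $\sqrt{s_J}\le\sqrt\kappa\,(\sqrt{s_W}+51\nu\sqrt{e^*})$. Thus $s_J\le\kappa s_W+O(\nu)\kappa e^*$.

The matrix $R+X_JA_J-X_WX_W^TR$ differs from $Y$ by a combination of the returned columns. Using $X_J^TR=0$ and $\delta\le\nu$,

$$\begin{aligned}e_\gamma&\le e^*-2s_W+(1+\delta)(s_J+s_W)\\&\le e^*+(\kappa-1)s_W+O(\nu)\kappa e^*\le(1+O(\nu))\kappa e^*.\qquad■\end{aligned}$$

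### 4.2 Proof of Theorem 2

Build a path as follows. Start with $P_0=\emptyset$. If $P_s$ is expanded during the run, let $P_{s+1}$ be a best child of it, choosing one that is picked at some time if there is one. The path ends at a node $P_t$, $t\ge1$, that is either the output or never picked.

Put $D_s=u(P_s)-e^*\ge0$ and $\zeta=\sigma/(\kappa k)$. By Lemma 2c, a best child has at least $1/\kappa$ of the largest gain. The path is thus weakly greedy in the sense of (Temlyakov 2000), and Lemma 4 gives $D_s\le(1-\zeta)D_{s-1}$. If $P_t$ is the output, then $e_\gamma-e^*\le(1-\zeta)^kD_0$.

Otherwise no best child of $P_{t-1}$ is ever picked. Then $f(P_t)\ge f(P_{t-1})$, since a smaller value would cause a best child to be picked right after $P_{t-1}$. Apply Lemma 2a to the child given by Lemma 4. It shows that $\theta=\lambda_{k-t+1}(P_{t-1})$ satisfies

$$\theta\ge\gamma\sigma D_{t-1}/k=(1+\gamma)\zeta D_{t-1}.$$

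By Lemma 2b, $h(P_t)\ge(k-t)\theta$. Since $P_t$ is in the fringe at termination, $(1+\gamma)e_\gamma\le(1+\gamma)u(P_t)-h(P_t)$. Therefore

$$e_\gamma-e^*\le D_t-(k-t)\zeta D_{t-1}\le\bigl(1-(k-t+1)\zeta\bigr)D_{t-1}\le(1-\zeta)^kD_0 .$$

In both cases the theorem follows from $(1-\zeta)^k\le\exp(-\sigma/\kappa)$. ■

## 5 Correctness of the lower bounds

When $X=I$, selecting column $i$ deletes row $i$ of $Y$. Put $B=YY^T$, and call $b_i=B_{ii}$ the *mass* of row $i$. Every positive semidefinite $B$ arises from some target. The optimal solution deletes the $k$ rows of largest mass.

### 5.1 Proof of Theorem 3

Choose integers $0<t<k$ and a number $a<1$ such that

$$\frac\gamma{1+\gamma}<a\le\frac t{k-t}\le\gamma ,$$

and put $\lambda=k/(k-t)$. Then $a\le\lambda-1\le\gamma$.

A real symmetric matrix with prescribed eigenvalues and diagonal exists whenever the eigenvalues majorize the diagonal (Horn 1954). Hence there is a $k\times(k-t)$ matrix $F$ with unit rows and $F^TF=\lambda I$. Take

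$$Y=\begin{pmatrix}F&0\\0&\sqrt a\,I_t\end{pmatrix}.$$

It has $k$ *heavy* rows of mass 1 and $t$ *light* rows of mass $a$, so $e^*=at$.

Suppose $s<t$ light rows, and no other rows, have been deleted. The residual has rank $k-s$, so $l=0$.

- Deleting a light row keeps $l=0$, and changes $f$ by $-\gamma a$.
- Deleting a heavy row replaces one eigenvalue $\lambda$ by $\lambda-1\ge a$. The rank remains $k-s$, so $l$ becomes $a$, and $f$ changes by $a-\gamma$.

Since $-\gamma a<\min\{0,a-\gamma\}$, Lemma 1 shows that the search begins by deleting all the light rows.

Every later step has gain 1, and by Lemma 2b it decreases $h$ by at most $\lambda$. It therefore changes $f$ by at most $\lambda-(1+\gamma)\le0$. By Lemma 1 the search never backtracks. It ends with $t$ heavy rows left, so $e_\gamma=t$.

We obtain

$$\frac{e_\gamma}{e^*}=\frac1a,\qquad\frac{e_\gamma-e^*}{\|Y\|_F^2}=\frac{t(1-a)}{k+at}.$$

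Letting both $a$ and $t/k$ tend to $\gamma/(1+\gamma)$ gives the two inequalities. For $\gamma\ge1$ the first is also obtained with $k=2$ and $t=1$. ■

### 5.2 Proof of Theorem 4

In this subsection and the next, $X=I$, $k=n-1$ and $\gamma\ge1$. We describe a node by the set $T$ of remaining rows. Let $\mu(T)$ be the smallest eigenvalue of the principal submatrix $B[T]$. It does not decrease when rows are deleted, and

$$f=\mu(T)+\gamma\sum_{i\in T}b_i .$$

**Lemma 5** *The search never backtracks. Each step deletes a row $i$ that minimizes $\mu(T\setminus\{i\})-\gamma b_i$, and $e_\gamma$ is the mass of the last remaining row.*

**Proof:** If $j$ has the largest mass in $T$, then $\mu(T\setminus\{j\})\le b_j\le\gamma b_j$. Deleting $j$ does not increase $f$, so Lemma 1 applies at every step. ■

**Proof of part a:** Scale so that $e^*=\min_ib_i=1$. For $y\ge1$ let $L_y=\{i:b_i\le y\}$ and $\phi(y)=\mu(L_y)$. Then $0\le\phi\le1$.

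Suppose $1\le y<\rho_s$. The run with weight $\gamma_s$ deletes all of $L_y$. Consider the first step that deletes a row $i\in L_y$, and let $T\supseteq L_y$ be the set before that step. Let $j$ have the largest mass in $T$, and put $y'=b_j$. The last remaining row belongs to $T$, so $y'\ge\rho_s>y$.

We have $T\setminus\{j\}\supseteq L_y$ and $T\setminus\{i\}\subseteq L_{y'}$. Since the search chose $i$ when $j$ was available,

$$\phi(y)-\phi(y')\ge\mu(T\setminus\{j\})-\mu(T\setminus\{i\})\ge\gamma_s(b_j-b_i)\ge\gamma_s(y'-y).\tag{5}$$

Let $\psi(y)=\max\{\gamma_s:\rho_s>y\}$, with value 0 if the set is empty. Then $\psi$ is nonincreasing and $\mathcal A=\int_1^\infty\psi$. Applying (5) to the index $s$ that attains $\psi(y)$ gives $\phi(y)-\phi(y')\ge\int_y^{y'}\psi$, and $\psi(y')<\psi(y)$.

Start at $y=1$ and repeat until $\psi$ vanishes. The sum of the inequalities gives $\mathcal A\le\phi(1)\le1$. ■

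**Proof of part b:** Put $H_{p+1}=1$. If $H_i=\max_{j\ge i}\rho_j$, then $\mathcal A=\sum_i\gamma_i(H_i-H_{i+1})$. Since $\mathcal A<1$, we can increase these numbers slightly and obtain

$$H_1>\dots>H_p>1,\qquad H_i>\rho_i,\qquad\sum_{i=1}^p\beta_i(H_i-H_{i+1})<1,$$

where $\gamma_i<\beta_i<\gamma_{i+1}$ and $\gamma_{p+1}=\infty$. Define $\epsilon_{p+1}=1$ and $\epsilon_i=\epsilon_{i+1}-\beta_i(H_i-H_{i+1})$. Then $0<\epsilon_1<\dots<\epsilon_{p+1}$.

Let $B$ be block diagonal. For $i\le p$, block $i$ is the $2\times2$ matrix with diagonal $(H_i,\rho_i)$ and off-diagonal entries $\sqrt{(H_i-\epsilon_i)(\rho_i-\epsilon_i)}$. Block $p+1$ is the $1\times1$ matrix $(1)$. Block $i$ has smallest eigenvalue $\epsilon_i$, and $e^*=1$.

Call the row of mass $H_i$ the *head* of block $i$. A block is *intact* if none of its rows has been deleted, and *broken* otherwise. A row left over from a broken block contributes an eigenvalue of at least 1.

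Let $g<g'$ be the two smallest indices of intact blocks, so that $\mu=\epsilon_g$. Deleting a row of block $g$ raises $\mu$ to $\epsilon_{g'}$, and any other deletion leaves $\mu$ unchanged. Among the rows of intact blocks, the search therefore prefers the head of $g$ or the head of $g'$. The value of the first choice minus that of the second is

$$\epsilon_{g'}-\epsilon_g-\gamma(H_g-H_{g'})=\sum_{g\le j<g'}(\beta_j-\gamma)(H_j-H_{j+1}).\tag{6}$$

Deleting leftover rows does not affect this comparison.

Take $\gamma=\gamma_i$. For $g<i$ and $g'=g+1$ the quantity (6) is negative, so blocks $1,\dots,i-1$ are broken first. For $g=i$ it is positive, so all later blocks are broken next.

Now block $i$ is the only intact block. Deleting one of its rows changes $f$ by at least $1-\epsilon_i-\gamma H_i$. This exceeds $-\gamma$, by (6) with $g=i$ and $g'=p+1$. Deleting a leftover row changes $f$ by at most $-\gamma$. So all leftover rows are deleted first, and the last step deletes the head of block $i$. The remaining row has mass $\rho_i$. ■

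### 5.3 Proof of Theorem 5

We first simulate the circuit by an elimination process, and then realize the process by a matrix. Simulating circuits by greedy rules goes back to (Cook 1985). Related constructions show that the simplex method can solve NP-hard problems (Disser and Skutella 2015), and that the output of a clustering heuristic can oscillate rapidly with its parameter (Balcan et al. 2017).

We need a standard perturbation estimate. Norms without a subscript are spectral norms.

**Lemma 6** *Let $Z$ be symmetric, with smallest eigenvalue $z$ and corresponding eigenspace $V$. Suppose its other eigenvalues are at least $z+d$. Let $E$ be symmetric with $\|E\|\le d/4$, and let $\xi$ be the smallest eigenvalue of its compression to $V$. Then*

$$z+\xi-2\|E\|^2/d\le\lambda_{\min}(Z+E)\le z+\xi .$$

**Proof:** The upper bound follows by restricting to $V$. For a unit vector whose component orthogonal to $V$ has norm $y$, the quadratic form of $Z+E$ is at least

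$$z+\xi(1-y^2)-2\|E\|y+(d-\|E\|)y^2\ge z+\xi-2\|E\|y+dy^2/2 .$$

Minimizing over $y$ gives the lower bound. ■

**The process.** Number the circuit nodes $1,\dots,Q$ in topological order. The inputs come first, from the most significant bit, and the output comes last.

There are $2Q$ *items* $(s,0)$ and $(s,1)$, for $1\le s\le Q$. Let $G$ be the set of remaining items. The *priority* of $g\in G$ is

$$\pi(g)=c_g+\sum_{g'\notin G}\omega_{gg'}+(|G|-1)\gamma\alpha_g ,$$

where $\omega$ is symmetric. Each step removes an item of largest priority, until one item survives. We allow each priority to be perturbed by less than $1/8$.

For a large $L$, set

$$c_{(s,0)}=-Ls,\qquad c_{(s,1)}=-Ls+o_s,\qquad\omega_{(s,0)(s,1)}=-LQ .$$

The only other nonzero parameters are $o_s$, $\alpha_{(s,1)}\ge0$, and $\omega_{(s,1)(r,1)}$. To specify them, suppose the removed items are $(r,z_r)$ for $r<s$. We choose these parameters so that

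$$\pi(s,1)-\pi(s,0)=\begin{cases}x-\sum_{r<s}2^{q-r}z_r-2^{q-s}&\text{if }s\le q,\\[2pt]\frac32-z_r-z_{r'}&\text{if }s\text{ is the NAND of }r,r'.\end{cases}$$

This is possible because $x$ is an increasing affine function of $\gamma$, and $|G|-1=2Q-s$ at this step. Finally choose $L\ge1$ so that these parameters change every priority by at most $L/4$, for all $G$ and all $\gamma\in[\gamma_-,\gamma_+]$. All the numbers have polynomial bit length.

The multiples of $L$ dictate the order of removal. Step $s\le Q$ removes an item $(s,z_s)$. The remaining items are then removed in increasing order of $s$, so the survivor is $(Q,1-z_Q)$.

At a gate the priority difference has absolute value at least $1/2$, so the gate is evaluated correctly. For the inputs, put $t_s=\sum_{r\le s}2^{q-r}z_r$. Induction on $s$ gives $t_s-\frac14\le x\le t_s+2^{q-s}+\frac14$. Thus $t=t_q$ satisfies the inequality in the theorem, and the survivor is $(Q,0)$ if and only if $\Phi(t)=1$.

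**The matrix.** Define a symmetric $A$ by $A_{gg'}=-\omega_{gg'}/2$ for $g\ne g'$, and $A_{gg}=c_g+\sum_{g'\ne g}\omega_{gg'}$. Then for $g\in G$,

$$\mathbf 1^TA[G\setminus\{g\}]\mathbf 1=\mathbf 1^TA[G]\mathbf 1-c_g-\sum_{g'\notin G}\omega_{gg'} .\tag{7}$$

Let $M=I-\mathbf{11}^T/(4Q)+\tau A$, where $\tau>0$ is small. By Lemma 6, for nonempty $G$,

$$\lambda_{\min}(M[G])=1-\frac{|G|}{4Q}+\tau\,\frac{\mathbf 1^TA[G]\mathbf 1}{|G|}+O(Q\tau^2\|A\|^2).\tag{8}$$

Fix $\rho<\rho'<H<1+1/\gamma_+$. Put $\rho_g=1$ for $g=(Q,0)$, and $\rho_g=\rho'$ otherwise. Each item gets two rows, a *head* and a *tail*. Let $B_0$ be block diagonal with blocks $v_gv_g^T$, where $v_g=(\sqrt H,\sqrt{\rho_g})^T$. Block $g$ has a unit null vector $n_g$ whose tail coordinate is $d_g=\sqrt{H/(H+\rho_g)}$.

Let $B=B_0+\eta E$, where $\eta>0$ is small. The matrix $E$ has the diagonal entry $\tau\alpha_g$ at the head of $g$, and the entry

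$$\frac{M_{gg'}-\tau\alpha_g(1-d_g^2)\,[g=g']}{d_gd_{g'}}$$

between the tails of $g$ and $g'$. Its other entries are zero. For small $\tau$ it is positive semidefinite with $\|E\|=O(1)$, and $n_g^TEn_{g'}=M_{gg'}$.

Let $G$ be the set of items that have both rows in $T$. The null space of $B_0[T]$ is spanned by the $n_g$ with $g\in G$, and its other eigenvalues are at least 1. By Lemma 6,

$$\mu(T)=\eta\,\lambda_{\min}(M[G])+O(\eta^2)\ \text{ if }G\ne\emptyset,\qquad\mu(T)\ge1\ \text{ if }G=\emptyset.\tag{9}$$

**The run.** We apply Lemma 5. While $|G|\ge2$, every child has $\mu=O(\eta)$. Heads are heavier than tails by a constant, so the search deletes a head. By (7)–(9), deleting the head of $g$ gives a child of value

$$\text{(a term independent of $g$)}-\frac{\eta\tau\,\pi(g)}{|G|-1}+O\left(\eta^2+\eta Q\tau^2\|A\|^2\right).$$

In units of priority the error is $O(Q\eta/\tau+Q^2\tau\|A\|^2)$. Choosing $\tau$ and then $\eta$ small, both of polynomial bit length, makes it less than $1/16$. So the search carries out the process.

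When one item survives, deleting either of its rows changes $f$ by at least $1-\gamma H-O(\eta)$. Deleting any other row changes $f$ by at most $-\gamma+O(\eta)$. Since $\gamma_+(H-1)<1$, all the other rows are deleted first, and then the head of the survivor.

The error is the mass of the survivor's tail. For $(Q,0)$ this is the smallest mass, $e^*=1+O(\eta)$. For any other item it is $\rho'+O(\eta)>\rho e^*$.

It remains to choose a rational $Y$. Replacing $B$ by $YY^T$ changes each value of $f$ by at most $(1+\gamma_+n)\|B-YY^T\|$. So it suffices to compute a Cholesky factor of $B$ to polynomially many bits. ■

### 5.4 Proof of Theorem 6

Let $w_0,w_1,w_2,\dots$ be orthonormal vectors, and let $Y=(w_1,\eta w_2,\dots,\eta w_k)$. Let $s_1,\dots,s_k$ be the vertices of a regular simplex centered at the origin in the span of $w_2,\dots,w_k$. Put $c=1/(2+2\Gamma)$. The dictionary consists of:

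- $k$ *good* columns $\eta w_1+s_j$, which form a basis of the range of $Y$;
- a *decoy* $\sqrt c\,w_1+\sqrt{1-c}\,w_0$;
- the $n-k-1$ columns $w_{k+1},\dots,w_{n-1}$.

We have $l(S)=0$ exactly when $Y_S$ has rank at most $k-|S|$, which holds exactly when all columns of $S$ are good. By Lemma 1 the optimal variant expands $k$ nodes.

Let $\eta\to0$. At every node other than the good goal, the limiting columns are linearly independent. So $u\to1-c$ if the node contains the decoy, and $u\to1$ otherwise. At non-goal nodes $l\to0$.

Thus $f$ tends to $\gamma(1-c)$ at non-goal nodes with the decoy, and to $\gamma$ at the other non-goal nodes. At goals other than the good goal, its limit is at least $(1+\gamma)(1-c)>\gamma$. The convergence is uniform for $\gamma\in[1/\Gamma,\Gamma]$.

The good goal is generated only by expanding a nonempty node without the decoy. For small $\eta$ the search therefore first expands every non-goal node that contains the decoy. There are $\binom{n-1}{k-2}$ such nodes of size $k-1$. ■

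## 6 A numerical example

The smallest case of Theorem 3 can be checked by hand. Let $X=I_3$ and $k=2$, and let $Y$ have the rows $(7,0)$, $(7,0)$ and $(0,5)$.

| $S$ | $l$ | $u$ | $l+u$ |
|---|---|---|---|
| $\{1\}$ or $\{2\}$ | 25 | 74 | 99 |
| $\{3\}$ | 0 | 98 | 98 |
| $\{1,3\}$ or $\{2,3\}$ | 49 | 49 | 98 |
| $\{1,2\}$ | 25 | 25 | 50 |

Table 1: Heuristic values for the example.

The optimal and the greedy variants both return error 25. With $\gamma=1$ the search picks $\{3\}$, whose residual has rank one, and then stops with error 49.

## 7 Concluding remarks

The eigenvalue heuristic rewards a selection for leaving a residual of low rank, whether or not the dictionary can exploit that residual. By Lemma 2, this reward can outweigh a factor of up to $1+1/\gamma$ in gain. On orthonormal dictionaries this is exactly the worst-case loss. The monotone trade-off between accuracy and speed seen in experiments is therefore a property of the data sets, and it does not hold for the algorithm in general.

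Three questions remain open. The additive loss on orthonormal dictionaries is determined only within a factor of $5/3$ at intermediate weights. The necessity of the area condition is proved only for $X=I$, $k=n-1$ and $\gamma\ge1$. We also do not know whether the exponent in Theorem 2 is the best possible.
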